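# A converse of Gay's theorem for analytic quasi-Newton updates

Claude

*Autonomous unpublished manuscript*

Uniform multi-step quadratic convergence requires a rank-one secant update and $2n$ full steps

Preprint, January 2027

**Abstract**

We determine which quasi-Newton updates share the multi-step quadratic convergence of Broyden's method. We consider full steps in dimension $n\ge2$. The update may be any real-analytic, scale-invariant function of the current matrix and the latest secant pair that keeps a matrix which already fits this pair. Such a method squares the error in $m$ steps near every regular root of a smooth system, with a constant independent of the initial data, if and only if the update is a rank-one secant update and $m\ge 2n$. Even if poles are allowed, every other update almost never terminates on linear systems, so SR1 is the only terminating symmetric update. We also show that every pole-free symmetric secant update with corrections of rank less than $n$ has runs of r-order one on every smooth problem with a symmetric positive definite Jacobian at the root.

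**Keywords.** Broyden's method, quasi-Newton methods, Gay's theorem, subspace property, finite termination, multi-step quadratic convergence, r-order of convergence

**AMS subject classifications.** 49M15, 65H10, 65K05, 90C53

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be smooth and let $\bar u$ be a root at which $F'$ is invertible. Gay [Gay79] proved that, locally, Broyden's method squares the error every $2n$ steps. Mannel [Man21] lowered this number to $2d$ for systems with only $d$ nonlinear equations, provided that the affine equations are initialized exactly. His argument rests on a subspace property: the update never disturbs an affine equation that is modeled exactly. He also observed that the BFGS update lacks this property [Man21, Remark 2.3].

We show that the subspace property is necessary for any estimate of Gay's kind, even if no equation is affine. The methods that we compare have the following form.

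**Algorithm QN:** Quasi-Newton method with update $\Delta$

```
Input: (u^0, B_0) with F(u^0) ≠ 0
for k = 0, 1, 2, ... do
    Solve B_k s^k = -F(u^k) for s^k
    Let u^{k+1} := u^k + s^k and r^k := F(u^{k+1})
    if r^k = 0 then STOP
    Let B_{k+1} := B_k + Δ(B_k, s^k, r^k)
end
```

With $y^k:=F(u^{k+1})-F(u^k)$ we have $r^k=y^k-B_ks^k$, so $\Delta$ has access to $B_k$, $s^k$ and $y^k$. We require $\Delta$ to be real-analytic, possibly with poles, to be invariant under scaling of $(s,r)$, and to vanish as $r$ tends to zero. We impose neither the secant equation nor a least-change principle. For $n\ge2$ we obtain the following results.

- An update without poles satisfies $\|u^m-\bar u\|\le C\|u^0-\bar u\|^2$ on all smooth problems, uniformly for $(u^0,B_0)$ near $(\bar u,F'(\bar u))$, if and only if it satisfies the secant equation, has the subspace property, and $m\ge2n$ (Theorem 4.2). The first two conditions describe Broyden's rank-one class [Bro65].
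- On almost every linear system and from almost every start, an update of this class needs all $2n$ steps, and any other update never reaches the root. Among symmetric updates on symmetric systems, only SR1 terminates on a set of positive measure (Theorem 3.3).
- Suppose that a secant update without poles leaves Broyden's class already to first order in $r$, as all symmetric ones do. Then $B_0=F'(u^0)$ generically gives $\|u^k-\bar u\|\asymp\|u^0-\bar u\|^{k+1}$ for each fixed $k$ (Theorem 5.1). The chord method attains this power without any update.
- A symmetric secant update without poles whose corrections have rank less than $n$ has runs with $\|u^k-\bar u\|=\gamma^{k^2/2+O(k)}$, $0<\gamma<1$, whenever $F'(\bar u)$ is symmetric positive definite (Theorem 5.2).

The main idea is reversibility. On a linear system, one iteration is a map on a manifold of states, and the states from which the next step hits the root form a null set. A map that is locally invertible almost everywhere cannot move a set of positive measure into a null set. We show that invertibility can fail only if the secant equation holds. In that case the error matrices are singular, and on singular error matrices invertibility can fail only if the correction has rank one. Rank-one updates in turn lose just one dimension per step, which leads to the number $2n$.

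The sufficiency part is essentially Gay's. Termination of the rank-one class is proved in [Gay79] and studied further by Gerber and Luk [GL81] and O'Leary [O'L95]. Termination of SR1 is classical, cf. [NW06, Section 6.2]. The closest characterization known to us is that of Kolda, O'Leary and Nazareth [KON98], which concerns a family of updates with exact line searches. Powell [Pow86] analyzed BFGS and DFP with full steps on quadratics in two variables, and the planar model in Section 5 is of the same kind. Liu, Li and Wen [LLW26] constructed a function on which BFGS with exact line searches has q-order one. The local theories [BDM73, DW81] and explicit rates such as those in [RN22] give superlinear convergence for many updates, but do not decide whether an order larger than one is possible.

Our results do not apply to methods that use more information, such as line searches, earlier steps [GS78] or adjoint derivatives [GSW08].

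Section 2 defines the class of updates and Section 3 treats linear systems. Section 4 contains the converse of Gay's theorem, Section 5 the results on slow convergence, and Section 6 a summary.

**Notation.** Throughout, $n\ge2$. We use Euclidean and spectral norms. The space $\mathcal M$ is either $\mathbb R^{n\times n}$ (the *general case*) or the space of symmetric matrices (the *symmetric case*). Statements about almost all matrices refer to $\mathcal M$. We write $a\asymp b$ if $a/b$ lies between two positive constants. A dot denotes a component of a tangent vector.

## 2 Updates and the subspace property

Let $\mathcal B\subset\mathcal M$ be nonempty, open and connected. Let $\mathcal D\subset\mathcal B\times(\mathbb R^n\setminus\{0\})\times\mathbb R^n$ be open and contain all points $(B,s,0)$ of this product. Suppose that with $(B,s,r)$ it contains $(B,ts,tr)$ for $t\ne0$ and $(B,s,tr)$ for $0\le t\le1$. Then $\mathcal D$ is connected.

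**Definition 2.1.** An *update* is a quotient $\Delta=P/q$ of real-analytic functions $P:\mathcal D\to\mathcal M$ and $q:\mathcal D\to\mathbb R$, $q\not\equiv0$, such that

1) $\Delta(B,ts,tr)=\Delta(B,s,r)$ for $t\ne0$, wherever both sides are defined;
2) $\lim_{t\to0}\Delta(B,s,tr)=0$ for almost all $(B,s,r)$.

It is *regular* if $q\equiv1$.

Algorithm QN *breaks down* if $B_k$ is singular or outside $\mathcal B$, or if a required value of $\Delta$ is undefined. If it stops at $\bar u$, we set all later iterates equal to $\bar u$.

**Definition 2.2.** An update is a *secant update* if $\Delta(B,s,r)s=r$. It has the *subspace property* if $w^T\Delta(B,s,r)=0$ whenever $w^Tr=0$. It is *of Broyden type* if it has both properties, that is, if for $r\neq0$
$$\Delta(B,s,r)=rv^T\qquad\text{with}\qquad v=v(B,s,r),\quad v^Ts=1.$$

**Remark 2.3.**

1) If $w^TF$ is affine and $w^TB_k=w^TF'$, then $w^Tr^k=0$, so the subspace property yields $w^TB_{k+1}=w^TF'$. It is thus the coordinate-free form of [Man21, Lemma 2.2].
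2) On suitable domains, Broyden's good and bad updates, their relaxations by a constant factor, PSB, BFGS and DFP are regular. For BFGS we can take the positive definite matrices as $\mathcal B$ and define $\mathcal D$ by $s^T(Bs+r)>0$.
3) In the symmetric case the only update of Broyden type is SR1, $\Delta=rr^T/(s^Tr)$. It is unbounded near points with $0\ne r\perp s$. Hence no regular symmetric update is of Broyden type.

We will need to undo an update.

**Lemma 2.4.** *For every update there are a nonempty connected open set $\mathcal O$ of triples $(B_+,s,r)$ with $s^Tr\neq0$ and an analytic map $\Gamma:\mathcal O\to\mathcal M$ with the following properties.*

1) *The map $(B_+,s,r)\mapsto(B_+-\Gamma(B_+,s,r),s,r)$ is a local inverse of $(B,s,r)\mapsto(B+\Delta(B,s,r),s,r)$.*
2) *If $(B_+,s,r)\in\mathcal O$, then $(B_+,s,tr)\in\mathcal O$ for $0<t\le1$, and $\Gamma(B_+,s,tr)\to0$ as $t\to0$.*

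*Proof.* Expand $P(B,s,tr)$ and $q(B,s,tr)$ in powers of $t$. Let $q_j(B,s,r)$ be the first coefficient of $q$ that is not identically zero. By Definition 2.1 2), the coefficients of $P$ up to order $j$ vanish identically. Near a point with $q_j\ne0$ and $s^Tr\ne0$, the function $(B,s,r,t)\mapsto\Delta(B,s,tr)$ therefore extends analytically to $t=0$, with value zero. The implicit function theorem solves $B+\Delta(B,s,tr)=B_+$ uniquely for $B$ near $B_+$. We take for $\mathcal O$ the points $(B_+,s,tr)$ with $(B_+,s,r)$ in a small ball and $t>0$ small. □

For a function $h$ on $\mathcal O$ let $\mathcal Rh:=\partial_rh[r]$ be its radial derivative in $r$. Scale invariance gives
$$\partial_s\Gamma[s]=-\mathcal R\Gamma. \tag{1}$$

## 3 Termination on linear systems

In this section $F(u)=J(u-\bar u)$ with $J\in\mathcal M$ invertible. We recall the termination theorem of [Gay79]; see also [O'L95].

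**Theorem 3.1.** *Suppose that the corrections in Algorithm QN are $r^kv_k^T$, with arbitrary vectors $v_k$ satisfying $v_k^Ts^k=1$, and that all $B_k$ are invertible. Then $u^k=\bar u$ for some $k\le2n$.*

Set $X_k:=J-B_k$, so that $r^k=X_ks^k$. We call $(B_k,X_k,s^k)$ the *state*. The set
$$\mathcal X:=\{(B,X,s):\ X\in\mathcal M,\ (B,s,Xs)\in\mathcal D\}$$
is open, and it is connected because $X$ can be shrunk to zero. Where $q\ne0$ we define
$$T(B,X,s):=(B_+,X_+,r),\qquad r=Xs,\quad B_+=B+\Delta(B,s,r),\quad X_+=X-\Delta(B,s,r).$$
One iteration consists of $T$, followed by the diffeomorphism that replaces $r$ with $s_+=-B_+^{-1}r$.

For a secant update we have $X_+s=0$. We therefore also use the analytic manifold
$$\mathcal V:=\{(B,X,s,z)\in\mathcal M\times\mathcal M\times\mathbb R^n\times\mathbb R^n:\ \|z\|=1,\ Xz=0\}$$
and its connected open subset $\mathcal Y$ on which $(B,X,s)\in\mathcal X$. For a secant update, $T^\circ:=(T,s/\|s\|)$ maps $\mathcal X$ into $\mathcal V$. By ignoring $z$ we also regard it as a map on $\mathcal Y$.

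We call a map *null-preserving* if preimages of null sets are null sets.

**Lemma 3.2.**

1) *If $\Delta$ is not a secant update, then $T$ is null-preserving.*
2) *If $\Delta$ is a secant update without the subspace property, then $T^\circ:\mathcal Y\to\mathcal V$ and $T^\circ:\mathcal X\to\mathcal V$ are null-preserving.*

*Proof.* The minors of the derivatives become analytic after multiplication by a power of $q$. On a connected manifold, an analytic function either vanishes identically or is nonzero almost everywhere. Since submersions are null-preserving, it suffices to find one point at which the derivative is surjective.

For $T$ and for $T^\circ$ on $\mathcal Y$, domain and target have equal dimension, so we may prove injectivity instead. The claim for $T^\circ$ on $\mathcal X$ then follows, since the map on $\mathcal Y$ factors through it. We use states with $(B_+,s,r)\in\mathcal O$, for which
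$$B=B_+-\Gamma(B_+,s,r),\qquad X=X_++\Gamma(B_+,s,r). \tag{2}$$

**Proof of 1):** Let $h:=r-\Gamma s$. Given a point of $\mathcal O$, the formulas (2) define a state with $Xs=r$ for every $X_+\in\mathcal M$ such that
$$X_+s=h(B_+,s,r). \tag{3}$$
By assumption and analyticity, $h\not\equiv0$. Since $h(B_+,s,tr)\to0$ as $t\to0$, also $\mathcal Rh\not\equiv0$. In the same way, $s^Th\not\equiv0$ implies $s^T\mathcal Rh\not\equiv0$. Choose a point of $\mathcal O$ at which $h\ne0$ and $\mathcal Rh\ne0$, and at which $s^T\mathcal Rh\ne0$ unless $s^Th\equiv0$.

A vector in the kernel of the derivative of $T$ has $\dot B_+=\dot X_+=0$ and $\dot r=0$. By (3) it satisfies $Y\dot s=0$, where $Y:=X_+-\partial_sh$. In view of (2) it suffices to choose $X_+$ such that $Y$ is invertible. As $h$ is homogeneous of degree one in $(s,r)$,
$$Ys=h-\partial_sh[s]=\mathcal Rh\ne0.$$
In the general case $Y$ can be prescribed freely on $s^\perp$, and we are done.

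In the symmetric case we fix one solution of (3) and add $\tau Z$, where $Z$ is symmetric, $Zs=0$, and $Z$ is invertible on $s^\perp$. If $s^T\mathcal Rh\ne0$, then $Y$ is invertible for large $\tau$. Otherwise $s^Th\equiv0$. Differentiating this identity gives $s^T\partial_sh=-h^T$, hence $s^TY=2h^T$. Up to a positive factor, the Schur complement of the block of $Y$ on $s^\perp$ is then
$$-\tau^{-1}h^T(Z|_{s^\perp})^{-1}\mathcal Rh+O(\tau^{-2}).$$
Both $h$ and $\mathcal Rh$ are nonzero vectors in $s^\perp$, so this is nonzero for suitable $Z$ and large $\tau$.

**Proof of 2):** Suppose that $w^T\mathcal R\Gamma=0$ at all points of $\mathcal O$ and for all $w\perp r$. Integration along the rays $t\mapsto tr$ gives $w^T\Gamma=0$. Then $\|r\|^2\Delta=rr^T\Delta$ holds on an open set, hence everywhere, contrary to the assumption.

We can thus fix a point of $\mathcal O$ and $w\perp r$ with $w^T\mathcal R\Gamma\ne0$. From $\Gamma s=r$ we obtain $w^T(\mathcal R\Gamma)s=0$. Since $s\notin r^\perp$, there is a unit vector $z\perp r$ with
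$$w^T(\mathcal R\Gamma)z\ne0. \tag{4}$$
In the symmetric case we can take $w=z$, by polarization. The vectors $s$ and $z$ are linearly independent. Hence there is $X\in\mathcal M$ with $Xs=r$, kernel $\mathbb Rz$ and range $w^\perp$. In the symmetric case, such a matrix is the sum of $rr^T/(s^Tr)$ and the orthogonal projector onto $\{s,z\}^\perp$. Together with $B:=B_+-\Gamma$ this defines a point of $\mathcal Y$.

A vector in the kernel of the derivative of $T^\circ$ at this point has $\dot B_+=\dot X_+=0$, $\dot r=0$ and $\dot s=\alpha s$ for some $\alpha$. By (1) and (2), $\dot X=-\dot B=-\alpha\mathcal R\Gamma$. Multiplying $\dot Xz+X\dot z=0$ by $w^T$ and using (4) gives $\alpha=0$. Then $X\dot z=0$ and $\dot z\perp z$ give $\dot z=0$. □

We can now classify the terminating updates.

**Theorem 3.3.** *Let $\Delta$ be an update. For almost all $(J,u^0,B_0)\in\mathcal M\times\mathbb R^n\times\mathcal B$ the following statements hold.*

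1) *If $\Delta$ is not of Broyden type, then Algorithm QN never reaches $\bar u$. In the symmetric case this applies to every update other than SR1.*
2) *In the general case, if $\Delta$ is of Broyden type, then Algorithm QN either breaks down or reaches $\bar u$ after exactly $2n$ steps.*

*Proof.* For invertible $J$ and $B_0$, the initial data and the initial state are related by a diffeomorphism.

**Proof of 1):** The equation $Xs=0$ defines a null set among all states and also in $\mathcal V$. If $\Delta$ is not a secant update, we pull this set back $k$ times by Lemma 3.2 1). If it is a secant update, we append $z=s^{k-1}/\|s^{k-1}\|$ to the state for $k\ge1$ and use Lemma 3.2 2). In both cases the initial states with $r^k=0$ form a null set for each $k$.

**Proof of 2):** By Theorem 3.1 it remains to show that the initial states with $r^k=0$ form a null set for each $k\le2n-2$.

*The reachable states.* Write $N:=B^{-1}X$. Let $\mathcal S_0$ be the set of states with $N$ invertible. For $1\le k\le2n-2$ let $\mathcal S_k$ be the set of states such that $N$ has rank $n-1$, its eigenvalue zero has algebraic multiplicity at least $j:=\lceil k/2\rceil$, and
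$$s\in W:=\operatorname{range}N^{\lfloor k/2\rfloor}.$$
Equivalently, $N$ has rank $n-1$ and there are $w_1\ne0,w_2,\dots,w_j$ such that, with $w_0:=0$,
$$w_i^TN=w_{i-1}^T\quad(1\le i\le j),\qquad w_i^Ts=0\quad(i\le\lfloor k/2\rfloor). \tag{5}$$

The set $\mathcal S_k$ is a submanifold of codimension $k$. To see this, write $\operatorname{adj}(\lambda I-N)=\sum_iA_i\lambda^i$. The coefficient of $\lambda^i$ in $\det(\lambda I-N)$ has differential $-\operatorname{tr}(A_i\dot N)$. On $\mathcal S_k$ we have $A_0\ne0$, $NA_0=0$ and $NA_i=A_{i-1}$ for $1\le i<j$, so the first $j$ differentials are independent. Moreover, $W$ has constant codimension $\lfloor k/2\rfloor$.

Let $k\le2n-3$. Call a point of $\mathcal S_k\cap\mathcal X$ *good* if $r\ne0$, $q\ne0$, the operator $I+\partial_B\Delta$ is invertible, and $v^Tz\ne0$ for all nonzero $z\in\ker N$. This is an open condition.

*Good points are dense.* We have $\dim W\ge2$, where $W=\mathbb R^n$ for $k=0$. If $N|_W$ is a multiple of the identity, then it is invertible, $W$ is complementary to the generalized kernel, and we can perturb $N|_W$ without leaving $\mathcal S_k$. After perturbing $s$ within $W$, we may thus assume that $s$ and $Ns$ are independent.

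Next we vary $B$ and replace $(N,s)$ by $(GNG^{-1},Gs)$ with $G$ near $I$. This stays in $\mathcal S_k$ and moves $(B,s,r)=(B,s,BNs)$ over an open set. Since $q$ and, by Lemma 2.4, $\det(I+\partial_B\Delta)$ do not vanish identically, we can satisfy the first three conditions.

Finally we replace $N$ by $N(I+sa^T)$ with small $a\perp s$. This preserves (5), the rank of $N$ and $(B,s,r)$, hence also $v$. It turns a kernel vector $z$ into $z-(a^Tz)s$. As $z\notin\mathbb Rs$ and $v^Ts=1$, the last condition can be satisfied as well.

*One iteration is a submersion.* Consider a good point at which the iteration does not break down. With $H:=(I+Nsv^T)^{-1}$ we have
$$N_+=HN(I-sv^T),\qquad s_+=-HNs.$$
The condition on $v^Tz$ gives $\ker N_+=\mathbb Rs$. From (5) we obtain $w_i^TNs=0$, so $w_i^TH=w_i^T$ for $i\le j$. It follows that $w_i^TN_+=w_{i-1}^T$ and $w_i^Ts_+=0$ for these $i$. If $k\ge2$ is even, then $w_j\perp\ker N_+$, so the chain extends by a vector $w_{j+1}$. Hence a neighborhood of the point in $\mathcal S_k$ is mapped into $\mathcal S_{k+1}$.

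Since $X_+s=0$ holds identically, a vector in the kernel of the derivative satisfies $X_+\dot s=0$, so $\dot s\in\mathbb Rs$. It is determined by $\dot s$, because $I+\partial_B\Delta$ is invertible and $\dot X=-\dot B$. The kernel thus has dimension at most one. Since $\dim\mathcal S_{k+1}=\dim\mathcal S_k-1$, the map is a submersion.

*Conclusion.* Suppose that $r^k=0$ on a set of positive measure for some $k\le2n-2$. By analyticity, $r^k$ is defined and zero on a nonempty open set of initial states. By induction, the image of this set after $k$ iterations contains a nonempty open subset of $\mathcal S_k$. But $Ns\ne0$ on a dense subset of $\mathcal S_k$. This is clear if $\dim W\ge2$. For $k=2n-2$ the line $W$ equals $\ker N$ only if $N$ is nilpotent, which is one more independent equation. This contradiction completes the proof. □

## 4 The converse of Gay's theorem

We use the hypotheses of [Gay79, Man21].

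**Assumption 4.1.** The mapping $F$ is differentiable near a root $\bar u$. The matrix $J:=F'(\bar u)$ is invertible and belongs to $\mathcal B$. There is $L>0$ with $\|F'(u)-J\|\le L\|u-\bar u\|$ near $\bar u$.

**Theorem 4.2.** *Let $\Delta$ be a regular update and $m\in\mathbb N$. The following statements are equivalent.*

1) *$\Delta$ is a secant update with the subspace property, and $m\ge2n$.*
2) *For every $F$ satisfying Assumption 4.1 there are $\delta,\varepsilon,C>0$ such that, whenever $\|u^0-\bar u\|\le\delta$ and $B_0\in\mathcal M$ satisfies $\|B_0-J\|\le\varepsilon$, the iterate $u^m$ is defined and*
$$\|u^m-\bar u\|\le C\|u^0-\bar u\|^2. \tag{6}$$
3) *The matrices $J\in\mathcal B$ with the following property do not form a null set: for some $F$ satisfying Assumption 4.1 with $F'(\bar u)=J$, and for every fixed $B_0\in\mathcal M$ close to $J$, we have $\|u^m-\bar u\|=o(\|u^0-\bar u\|)$ as $u^0\to\bar u$.*

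*In the symmetric case all three statements are false.*

*Proof.* Let $e_k:=\|u^k-\bar u\|$. Regularity gives $\|\Delta(B,s,r)\|\le C\|r\|/\|s\|$ for $B$ near $J$ and small $\|r\|/\|s\|$. Also $r^k=(J-B_k)s^k+O(e_k^2)$. Hence, for $\delta$ and $\varepsilon$ small in dependence on $m$, there is no breakdown in the first $m$ steps, the matrices stay near $J$, and $e_{k+1}\le e_k/2$.

**1) implies 2):** Following Gay, we compare with a linear run. The corrections are $r^kv_k^T$ with $\|v_k\|=O(1/e_k)$. Suppose that $e_{2n}>\kappa e_0^2$. Apply the algorithm from $(u^0,B_0)$ to $\hat F(u):=J(u-\bar u)$, using the corrections $\hat r^kv_k^T/(v_k^T\hat s^k)$. We claim that for large $\kappa$ and $k\le2n$
$$\|u^k-\hat u^k\|\le c_ke_0^2,\qquad \|B_k-\hat B_k\|\le c_ke_0^2/e_k, \tag{7}$$
with $c_k$ independent of $\kappa$ and of the initial data.

This is clear for $k=0$. If (7) holds for $k$, then $\|B_k-\hat B_k\|\le c_k/\kappa$, so $\hat B_k$ has a bounded inverse. The identity
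$$\hat B_k(\hat s^k-s^k)=F(u^k)-\hat F(\hat u^k)+(B_k-\hat B_k)s^k$$
shows that $\hat s^k-s^k$, $\hat u^{k+1}-u^{k+1}$ and $\hat r^k-r^k$ are $O(e_0^2)$. Thus $v_k^T\hat s^k=1+O(e_0^2/e_k)$, and the two corrections differ by $O(e_0^2/e_k)$. This proves (7) for $k+1$.

By Theorem 3.1, $\hat u^k=\bar u$ for some $k\le2n$. Then $e_{2n}\le e_k\le c_ke_0^2$, which is a contradiction for large $\kappa$. Since $e_m\le e_{2n}$, we obtain (6).

**2) implies 3):** Take $F$ linear.

**3) implies 1):** Suppose that 1) fails. By Theorem 3.3, Remark 2.3 3) and Fubini's theorem, almost every $J$ has the following property. For almost all $(x,B_0)$, the run for $u\mapsto Ju$ from $(x,B_0)$ does not reach zero within $m$ steps. Fix such a pair with $B_0$ arbitrarily close to $J$. There is no breakdown, so the $m$-th iterate $x^m$ exists and is nonzero.

Let $F$ be any mapping satisfying Assumption 4.1 with Jacobian $J$, and start at $(\bar u+\tau x,B_0)$. By scale invariance, $(u^k-\bar u)/\tau$ is the run for $\tau^{-1}F(\bar u+\tau\,\cdot)$. These mappings converge to $u\mapsto Ju$ locally uniformly as $\tau\to0$. Continuity of $\Delta$ gives $e_m/e_0\to\|x^m\|/\|x\|>0$, so 3) fails.

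The last assertion follows from Remark 2.3 3). □

**Remark 4.3.**

1) If all $B_k$ stay within distance $\varepsilon$ of $J$, as they do for Broyden's method from good initial data, then (6) can be applied repeatedly and gives $2n$–step q-quadratic convergence.
2) Mannel conjectures $(2n-1)$–step q-quadratic convergence of Broyden's method. Theorem 4.2 shows that no regular update achieves this with a constant that is independent of the initial data, as the constants in [Gay79] and [Man21, Theorem 3.6] are. It says nothing about constants that depend on the run.

## 5 Slow convergence without the subspace property

For a regular secant update and $B\in\mathcal B$ we define the linearization
$$\Lambda_B(s,r):=\partial_t\Delta(B,s,tr)\big|_{t=0}.$$
It is linear in $r$ and satisfies $\Lambda_B(s,r)s=r$. For fixed $B$ it is itself a regular secant update, defined for all matrices and independent of them. In the symmetric case it is never of Broyden type.

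The first result concerns the standard initial matrix $F'(u^0)$. Let $\mathcal Q$ be the space of symmetric bilinear maps $Q:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ with $Q[x,\cdot]\in\mathcal M$ for all $x$.

**Theorem 5.1.** *Let $\Delta$ be a regular secant update, let $J\in\mathcal B$ be invertible, and suppose that $\Lambda_J$ is not of Broyden type. Then the following holds for almost all $(Q,x)\in\mathcal Q\times\mathbb R^n$. Let $F$ be of class $C^2$ with Jacobians in $\mathcal M$ and with $F(\bar u)=0$, $F'(\bar u)=J$, $F''(\bar u)=Q$. For $u^0=\bar u+\tau x$ and $B_0=F'(u^0)$ we have*
$$\lim_{\tau\downarrow0}\tau^{-(k+1)}\|u^k-\bar u\|\in(0,\infty)\qquad\text{for every }k\ge0.$$

*Proof.* Consider the limits $\bar X_k$ of $(J-B_k)/\tau$ and $\bar s^k$ of $s^k/\tau^{k+1}$. We have $\bar X_0=-Q[x,\cdot]$ and $\bar s^0=-x$. Taylor's formula gives $r^0/\tau^2\to\frac12\bar X_0\bar s^0$. For $k\ge1$ it gives, inductively, $r^k=(J-B_k)s^k+O(\tau^{2k+2})$. As long as $\bar s^k\ne0$, the next limits therefore exist and satisfy
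$$\bar X_{k+1}=\bar X_k-\theta_k\Lambda_J(\bar s^k,\bar X_k\bar s^k),\qquad \bar s^{k+1}=-\theta_kJ^{-1}\bar X_k\bar s^k,$$
where $\theta_0=\frac12$ and $\theta_k=1$ for $k\ge1$. The limit in the theorem is $\|\bar s^k\|$.

Each step of this recursion is the map $T$ of the update $\theta_k\Lambda_J$, followed by an invertible linear map. The variable $B$ plays no role. The proof of Theorem 3.3 1) thus shows that no $\bar s^k$ vanishes for almost all $(\bar X_1,\bar s^1)$. The first step is null-preserving by Lemma 3.2 1), because $\frac12\Lambda_J$ is not a secant update. Finally, $Q\mapsto Q[x,\cdot]$ maps $\mathcal Q$ linearly onto $\mathcal M$ for $x\ne0$. □

For a regular update of Broyden type, in contrast, Theorem 4.2 gives an exponent of at least $2^{\lfloor k/(2n)\rfloor}$.

The second result produces a single run that is slow for all $k$. Its hypothesis is that there are $s,w\ne0$ with
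$$w^TJs=0\qquad\text{and}\qquad w^T\Lambda_J(s,Js)w\ge0. \tag{8}$$
For a symmetric update, (8) holds whenever some $\Lambda_J(s,Js)$ is singular, since any of its null vectors can serve as $w$. In particular, it holds if all corrections have rank less than $n$. It also holds for BFGS, DFP and PSB if $n=2$, because $\Lambda_J(s,Js)$ then has rank one for every eigenvector $s$ of $J$.

**Theorem 5.2.** *Let $\Delta$ be a regular symmetric secant update. Let Assumption 4.1 hold with $J$ positive definite, and suppose (8). Then every neighborhood of $(\bar u,J)$ contains initial data whose run is infinite, converges to $\bar u$, and satisfies*
$$\frac{\|u^{k+1}-\bar u\|}{\|u^k-\bar u\|}\asymp\gamma^k\qquad\text{for some }\gamma\in(0,1). \tag{9}$$
*Hence $\|u^k-\bar u\|=\gamma^{k^2/2+O(k)}$, and the q-order and r-order [OR00, Chapter 9] of this run equal one.*

*Proof.* By a translation and a congruence we may assume that $\bar u=0$, $J=I$, and that the vectors in (8) span the plane $\Pi$ of the first two coordinates. We write $A^\Pi$ for the leading $2\times2$ block of a matrix $A$. We find a periodic model in $\Pi$ and follow it backward in time, as in the construction of a stable manifold.

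**Step 1: A planar model.** For unit vectors $x,x'\in\Pi$ let $g(x,x'):=-\det\Lambda_I(x,x')^\Pi$. The secant equation and symmetry give $g(x,x')=1$ if $x\perp x'$. By (8), $g(x,x)\le0$ for some $x$. So $g$ is analytic, is not identically zero, and has a zero.

Given $x_0$ and $x_1$, let $x_2$ and $x_3$ be their rotations by a right angle, and extend the sequence with period four. Then $x_{k+2}\perp x_k$. Put $c_k:=x_k^Tx_{k+1}$ and $g_k:=g(x_k,x_{k+1})$. A generic pair $(x_0,x_1)$ near a zero of $g$ satisfies
$$c_k\ne0,\qquad g_k\ne0,\qquad\gamma:=|g_0g_1g_2g_3|^{1/4}<1. \tag{10}$$
Let $E_*:=\operatorname{diag}(0,0,\varepsilon,\dots,\varepsilon)$ with $\varepsilon>0$ small, and let $\Lambda:=\Lambda_{I+E_*}$. We redefine $g_k$ and $\gamma$ with $\Lambda$ in place of $\Lambda_I$. This preserves (10).

Set $G_k(\mu):=(x_{k+2}x_{k+2}^T+\mu\Lambda(x_k,x_{k+1}))^\Pi$. In the basis $(x_k,x_{k+2})$ we compute
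$$\det G_k(\mu)=\mu(c_k-g_k\mu).$$
At the simple root $\mu_k:=c_k/g_k$ this matrix is symmetric and singular and maps $x_k$ to $\mu_kx_{k+1}$. Therefore
$$G_k(\mu_k)=g_k^{-1}(x_{k+1}x_{k+1}^T)^\Pi. \tag{11}$$

**Step 2: Backward construction.** For small $\delta>0$ put $\eta_k:=\delta\gamma^k$ and $\bar\sigma_k:=\delta g_0\cdots g_{k-1}$, so that $|\bar\sigma_k|\asymp\eta_k$. Fix $K\in\mathbb N$ and symmetric matrices $Z_0,\dots,Z_{K-1}$ with $\|Z_k\|\le\eta_k^2$. They will account for the nonlinearity. Let $Z_{-1}:=0$. No constant below depends on $\delta$, $k$, $K$ or these matrices.

We construct symmetric matrices $B_k=I+E_k$, vectors $p_k$ and scalars $\lambda_k$ such that
$$(E_k-Z_{k-1})p_{k-1}=0\qquad(0\le k\le K), \tag{12}$$
$$B_{k+1}=B_k+\Delta(B_k,p_k,-\lambda_kB_{k+1}p_{k+1})\qquad(0\le k<K). \tag{13}$$
For $E$ near $E_*$ let $S(E)$ be the $2\times2$ Schur complement of its lower right block, with $S(E)=E$ if $n=2$. It is singular exactly if $E$ is, and its derivative at $E_*$ is $A\mapsto A^\Pi$. With $\sigma_k:=\operatorname{tr}S(E_k-Z_{k-1})$ we will maintain
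$$\|E_k-E_*\|\le a_1\eta_k,\qquad\|p_{k-1}-x_{k-1}\|\le a_2\eta_k,\qquad\tfrac12\le\sigma_k/\bar\sigma_k\le2. \tag{14}$$
We start with $p_K:=x_K$, $p_{K-1}:=x_{K-1}$ and $E_K:=E_*+Z_{K-1}+\bar\sigma_Kx_{K+1}x_{K+1}^T$.

Suppose that the construction has reached the index $k+1$. For $\lambda_k=O(\eta_k)$ the implicit function theorem solves (13) in the form $E_k=E_{k+1}+\lambda_kM_k$. Here $M_k$ depends smoothly on $\lambda_k$ and the other data, and
$$M_k=\Lambda(x_k,x_{k+1})+O(\eta_k),\qquad M_kp_k=B_{k+1}p_{k+1}.$$
By (12), the symmetric matrix $S(E_{k+1}-Z_k)$ annihilates the $\Pi$-component of $p_k$. It thus equals $\sigma_{k+1}(G_k(0)+O(\eta_k))$. Writing $\lambda_k=\mu\sigma_{k+1}$ we obtain
$$\sigma_{k+1}^{-1}S(E_k-Z_{k-1})=G_k(\mu)+O(\eta_k)$$
for bounded $\mu$. The $\mu$-derivative of the remainder is $O(\eta_k)$, too.

For small $\delta$ the determinant therefore has a unique zero near $\mu_k$. It equals $\mu_k+O(\eta_k)$ and depends continuously on the data. This defines $\lambda_k$ and $E_k$. By (11),
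$$\sigma_k=g_k^{-1}\sigma_{k+1}(1+O(\eta_k)), \tag{15}$$
and the kernel of $E_k-Z_{k-1}$ is a line close to $\mathbb Rx_{k-1}$. Let $p_{k-1}$ be the vector on this line, close to $x_{k-1}$, whose $\Pi$-component has norm one.

The remainders above may depend on $a_1$ and $a_2$, so we check that (14) can be recovered without circularity. For small $\delta$ we have $|\lambda_k|\asymp\eta_k$, $\|M_k\|=O(1)$ and $\|p_{k-1}\|\le2$, with constants independent of $a_1$ and $a_2$. Summing $E_j-E_{j+1}=\lambda_jM_j$ over $j\ge k$ gives the first bound and determines $a_1$.

The constants in this paragraph depend on $a_1$ but not on $a_2$. The last $n-2$ rows of (12) show that the component of $p_{k-1}$ orthogonal to $\Pi$ is $O(\eta_k)$. We have $E_kp_k=Z_kp_k+\lambda_kB_{k+1}p_{k+1}$. Multiplying by $p_{k-1}^T$ and using (12) and symmetry gives
$$p_{k-1}^TB_{k+1}p_{k+1}=\lambda_k^{-1}p_{k-1}^T(Z_{k-1}-Z_k)p_k=O(\eta_k).$$
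Let $\alpha_j$ be the oriented angle from $x_j$ to the $\Pi$-component of $p_j$. It follows that $|\alpha_{k-1}-\alpha_{k+1}|=O(\eta_k)$. Summation gives the second bound and determines $a_2$.

Finally, (15) yields $\sigma_k/\bar\sigma_k=\prod_{j=k}^{K-1}(1+O(\eta_j))$, which lies in $[\frac12,2]$ for small $\delta$. This completes the induction.

**Step 3: An actual run.** Put $t_0:=\delta^3$, $t_{k+1}:=\lambda_kt_k$, $s^k:=t_kp_k$ and $f^k:=-B_ks^k$. By (13), the secant equation and (12),
$$B_{k+1}=B_k+\Delta(B_k,s^k,f^{k+1}),\qquad f^{k+1}-f^k=(I+Z_k)s^k. \tag{16}$$
Since $F-\mathrm{id}$ is a contraction near zero, $F$ has a Lipschitz continuous local inverse. Let $u^K:=F^{-1}(f^K)$ and $u^k:=u^{k+1}-s^k$ for $k<K$. For small $\delta$ we have $\|u^k\|\asymp|t_k|\le\delta^3\gamma^{2k}$. Assumption 4.1 shows that
$$Z_k':=\Lambda\big(s^k,\,F(u^{k+1})-F(u^k)-s^k\big)$$
satisfies $\|Z_k'\|=O(|t_k|)\le\eta_k^2$.

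Thus $(Z_k)\mapsto(Z_k')$ maps a product of closed balls continuously into itself. By Brouwer's theorem it has a fixed point. There we have $F(u^{k+1})-F(u^k)=(I+Z_k)s^k$, so (16) gives $F(u^k)=f^k$ for all $k\le K$. We have obtained $K$ steps of Algorithm QN with $\|u^0\|\asymp\delta^3$, $B_k=I+E_*+O(\eta_k)$ and $\|u^{k+1}\|/\|u^k\|\asymp\delta\gamma^k$, uniformly in $K$.

Let $K\to\infty$ along a subsequence for which $(u^0,B_0)$ converges. For each fixed $k$ the steps stay away from zero, so the run from the limit is infinite and obeys the same bounds. This proves (9). Since $\varepsilon$ and then $\delta$ can be taken arbitrarily small, the proof is complete. □

## 6 Summary

For full steps and $n\ge2$, the regular updates that satisfy a uniform multi-step quadratic estimate are exactly the secant updates with the subspace property, and each of them needs $2n$ steps. All other updates in the sense of Definition 2.1 almost never terminate on linear systems. A symmetric update can therefore terminate, as SR1 does, or be regular, as BFGS is, but not both. Under condition (8), regular symmetric secant updates have runs of r-order one on every problem with a symmetric positive definite Jacobian at the root. We have not shown that every regular update outside Broyden's class has such a run, and leave this question open.
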